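# Approximation Is Unavoidable for Nonlinear Preferences: Uncomputable Optimal Policies for Expected Scalarized Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Tian, and Fain showed how to maximize the expected welfare of the discounted return in a multi-objective Markov Decision Process (MOMDP) to any positive additive error. We prove that the error cannot be removed. Among smooth welfare functions that are homogeneous of degree one, only the linear ones admit a computable optimal policy in every finite MOMDP. A single MOMDP with two objectives has no computable optimal policy for Nash welfare, or for any $p$-mean with real $p\ne1$. For Nash welfare with two objectives and discount $1/2$, it is undecidable whether the optimal value exceeds $2/9$. We also find a sharp threshold for polynomial welfare. When the inverse discount is an integer, every rational quadratic can be optimized exactly, while the product of three objectives cannot.

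## 1 Introduction

A finite discounted MDP with a linear objective can be solved exactly. Some stationary policy is optimal, and for a fixed discount, value iteration finds one in polynomial time [19, 22].

Peng, Tian, and Fain [16] consider the expected scalarized return (ESR) $\mathbb E[W(\mathbf r)]$, where $\mathbf r$ is the total reward vector and $W$ is a nonlinear welfare function. Their extended Bellman equation characterizes optimal behavior over a finite horizon. Their algorithm RAVI solves it on a grid, and truncating the horizon extends the approximation to continuing tasks. We ask whether a finer grid, a longer horizon, or a different algorithm could give exact optimality in continuing tasks.

**Motivation.** Suppose two users have received $y+x$ and $y$ so far, with $1\ll x\ll y$. One decision remains, between two lotteries over reward vectors.

| Probability | 1/4 | 1/4 | 1/2 |
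|---|---|---|---|
| Lottery I | (2, 2) | (3, 1) | (1, 0) |
| Lottery II | (1, 1) | (2, 0) | (2, 1) |

The means are equal, so a linear agent is indifferent. Under Nash welfare $\sqrt{r_1r_2}$, the advantage of Lottery I is about $(y-x^2)/(16y^3)$. A fair agent must therefore compare one accumulated reward with the square of another.

Discounting lets an environment write the digits of $x$ and $y$ one at a time, while its state checks those digits. We show that one such comparison then suffices to verify an arbitrary computation.

**Contributions.** We prove that (i) every degree-one homogeneous welfare function that is smooth and curved somewhere has an instance with no computable optimal policy, at every discount; (ii) one two-objective instance does this for all real $p\neq1$ in the $p$-mean family; (iii) comparing the optimal Nash welfare with a fixed rational is undecidable; and (iv) for integer inverse discounts, quadratic welfare is exactly solvable and cubic welfare in general is not.

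## 2 Related Work

Dynamic programming over accumulated reward is studied in [1] for one objective and in [16] for several. The closest lower bounds concern running time. Fan et al. [9] prove that expected Nash welfare is APX-hard when the number of objectives grows. Bertrand et al. [2] treat one objective and an integer inverse discount. They solve piecewise constant utilities exactly, prove that problem PSPACE-hard, and approximate piecewise Lipschitz utilities. Exact planning is also hard for budget probabilities [10] and for max@$k$ objectives [18]. None of these results excludes an exact algorithm for Nash welfare.

Other exact MDP problems have been connected to the Skolem problem [17] and the target discounted-sum problem [4, 5]. Undecidability is known under partial observability [13], under static model uncertainty [6], and for undiscounted sums of signed weights in several dimensions [20]. Our instances are fully observed and known, with nonnegative rewards and one discount factor.

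We borrow several ideas. Lottery pairs that isolate derivatives of a utility come from the economics of risk [7]. Checking a computation against a shifted copy of its digits is classical [11]. The closest use is by Endrullis, Shallit, and Smith [8], who prove it undecidable whether an automaton accepts a pair whose quotient is a power of the base. We obtain the shifts from one approximate squaring, in any sufficiently large real base. Our exact algorithm combines the gap values of discounted-sum automata [2, 3] with reward shaping [14].

## 3 Preliminaries

A MOMDP has finitely many states and actions, a start state, transition probabilities $Pr(s'\mid s,a)$, and deterministic rewards $\mathbf R(s,a)\in[0,1]^d$. All probabilities and rewards in this paper are rational. A policy $\pi$ maps histories to distributions over actions. For $\gamma\in(0,1)$, let

$$V^\pi=\mathbb E_\pi\Big[W\Big(\sum_{t\ge1}\gamma^{t-1}\mathbf R(s_t,a_t)\Big)\Big],\qquad V^*=\sup_\pi V^\pi .$$

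The $p$-mean is $W_p(\mathbf r)=(\frac1d\sum_i r_i^p)^{1/p}$. Its limits at $p=0$ and $p=-\infty$ are the Nash and egalitarian welfare.

**Assumptions.** We take $W$ to be continuous on $\mathbb R^d_{\ge0}$, hence uniformly continuous on the bounded set of returns. Then $V^\pi$ is a uniform limit of finite-horizon values, so it is continuous on the compact product space of policies. An optimal policy therefore always exists.

We call $W$ *homogeneous of degree $\nu$* if $W(\lambda\mathbf r)=\lambda^\nu W(\mathbf r)$ for all $\lambda>0$. We call it *curved* if it is $C^3$ with nonzero Hessian on some nonempty open subset of $\mathbb R^d_{>0}$. For $d\ge2$ and real $p\ne1$, $W_p$ is curved and homogeneous of degree one.

For $b\in\{0,1\}$, let $K_b$ be the set of $n$ such that the $n$th program, on input $n$, halts with output $b$. We use two standard facts [12, 21]. Each $K_b$ is many-one complete among recursively enumerable sets. No decidable set contains $K_0$ and is disjoint from $K_1$.

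## 4 Modeling Computation with Rewards

**Problem Formulation.** A policy is *computable* if an algorithm, given a history and an accuracy, returns the action probabilities to that accuracy. The algorithm may be tailored to the instance and has no time or memory bound. We seek instances in which no optimal policy is computable. The construction has two ingredients.

**Comparing with a Square.** The first ingredient makes the opening example precise.

**Definition 1.** A condition on pairs $(x,y)$ is a *$C$-square test* on a region if, throughout that region,

$$|y-x^2|\le x\ \Longrightarrow\ \text{the condition holds}\ \Longrightarrow\ |y-x^2|\le Cx .$$

Fix rational vectors $\mathbf u,\mathbf v\in[0,1]^d$ and write $\Phi(x,y)=W(x\mathbf u+y\mathbf v)$. Let $\Delta_x$ and $\Delta_y$ be the unit forward differences. A polynomial $A$ in these operators acts by $A\Phi(x,y)=\sum_{i,j}A(i,j)\Phi(x+i,y+j)$, so we identify it with a signed measure. If $A$ has no constant term, this measure has total mass zero.

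**Lemma 1 (Curvature gives a square test).** *Let $W$ be homogeneous of degree one. Suppose $f(t)=W(\mathbf v+t\mathbf u)$ is $C^3$ near $0$ and $|f'''(0)|<2|f''(0)|$. Put*

$$A=\Delta_y^2+\Delta_x^2\Delta_y,\qquad B=20\,\Delta_x\Delta_y^2 .$$

*Then for some $t_0>0$, the condition $|A\Phi|<|B\Phi|$ is a $76$-square test on the region $x\ge200$, $0<x/y\le t_0$.*

The proof is in Appendix A.1. Up to a common factor, $A\Phi$ is close to $x^2-y$ and $B\Phi$ is of order $x$. The operators do not depend on $W$.

**Encoding a Computation.** Let $\Sigma=\{0,\dots,D\}^2$. In a real base $\beta$, the word $\omega=(i_\ell,j_\ell)\cdots(i_1,j_1)$ represents

$$x(\omega)=\sum_{k=1}^{\ell} i_k\beta^k,\qquad y(\omega)=\sum_{k=1}^{\ell} j_k\beta^k .$$

Position $0$ is reserved for a final lottery.

**Lemma 2 (One approximate square verifies a computation).** *There are integers $\kappa\ge3$ and $D=(1+\kappa+\kappa^2)^2$, and regular languages $\mathcal L_0,\mathcal L_1\subseteq\Sigma^*$, with the following property. Let $\mathcal L_{b,n}$ be the set of words in $\mathcal L_b$ that begin with*

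$$I_n=(0,1)\,(0,0)^n\,(0,2\kappa).$$

*For every $C\ge1$, every real $\beta\ge\max(32D,5C)$, and all $b,n$:*

*(a) every word in $\mathcal L_{b,n}$ has $x\ge\beta$ and $x/y\le\beta^{-n}$;*

*(b) if $n\in K_b$, some word in $\mathcal L_{b,n}$ has $|y-x^2|\le x$;*

*(c) if some word in $\mathcal L_{b,n}$ has $|y-x^2|\le Cx$, then $n\in K_b$.*

The proof is in Appendix A.2. The digits of $x$ hold three markers and a proposed run of a Turing machine. Squaring superimposes three shifted copies of the run, which lets an automaton compare successive configurations.

## 5 Constructing Uncomputable Optimal Policies

We must reward the agent exactly when $|A\Phi|<|B\Phi|$. A choice between two lotteries only detects a sign. We therefore let a coin perturb the lotteries, and use the identity

$$\tfrac12|F+G|+\tfrac12|F-G|-|F|=(|G|-|F|)_+ .\tag{1}$$

**The MOMDP.** Let $A,B$ be rational signed measures of mass zero on $\{0,1,2\}^2$, and let $\mu$ be uniform on that set. Choose a rational $\theta>0$ such that $\mu\pm\theta(A+\zeta B)$ are probability distributions for $\zeta\in\{-1,0,1\}$.

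Time is divided into rounds of $m\ge3$ steps. Let $\omega$ be the word drawn in earlier rounds. A round proceeds as follows.

1. If $\omega=I_n$ for some $n$, the agent guesses a bit $b$. The environment then draws uniformly from $\Sigma\cup\{\mathrm{stop}\}$. On *stop* it also reveals a number $\zeta$. If a bit $b$ has been guessed and $\omega\in\mathcal L_b$, then $\zeta$ is uniform on $\{-1,1\}$. Otherwise $\zeta=0$.
2. After *stop*, the agent selects one of the two distributions $\mu\pm\theta(A+\zeta B)$, and a pair is drawn from it.
3. The pair $(i,j)$ drawn in this round pays $(i\mathbf u+j\mathbf v)/(2D)$. After *stop*, the process enters an absorbing state with no reward.

The remaining steps of the round are idle. At most one prefix of a word has the form $I_n$, so the agent guesses at most once.

The state stores the step within the round, the current draw, $b$, $\zeta$, and the states of deterministic automata for $\mathcal L_0$, $\mathcal L_1$ and $\{I_n:n\ge0\}$. This is a finite MOMDP with at most two actions per state, and it stops almost surely. Put $\beta=\gamma^{-m}$.

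**Lemma 3 (Value of a guess).** *Let $W$ be homogeneous of any degree. The optimal expected welfare, conditional on drawing $I_n$ and guessing $b$, is*

$$U_n+\sum_{\omega\in\mathcal L_{b,n}}c_\omega\,\big(|B\Phi|-|A\Phi|\big)_+\big(x(\omega),y(\omega)\big),$$

*where every $c_\omega$ is positive and $U_n$ does not depend on $b$.*

The proof is in Appendix A.3. The three lemmas give the main result.

**Theorem 1 (Uncomputability of optimal policies).** *Let $W$ be curved and homogeneous of degree one, and let $\gamma_0\in(0,1)$.*

*(a) There is a finite MOMDP in which, for every $\gamma\in(0,\gamma_0]$, no optimal policy is computable.*

*(b) For $d=2$, one MOMDP has this property for all $W_p$ with real $p\ne1$.*

*(c) For each $\gamma\in(0,1)$, no algorithm finds an optimal first action for $W$ in every MOMDP.*

*Proof.* Choose a positive rational $\mathbf v$ near which $W$ is $C^3$ and at which the Hessian is nonzero. By homogeneity, we may assume $\mathbf v\in[0,1]^d$. A nonzero quadratic form cannot vanish on an open set, so some positive rational $\mathbf u$ has $f''(0)\ne0$. Scaling $\mathbf u$ by $\epsilon$ scales $f''(0)$ by $\epsilon^2$ and $f'''(0)$ by $\epsilon^3$. Thus a small rational multiple of $\mathbf u$ satisfies Lemma 1.

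Build the MOMDP with the operators of Lemma 1 and with $\gamma_0^{-m}\ge32D$. Since $32D\ge5\cdot76$, Lemma 2 applies with $C=76$. By Lemma 2(a), for all large $n$ the words of $\mathcal L_{b,n}$ lie in the region of Lemma 1. For these $n$, Lemma 2(b,c) shows that the sum in Lemma 3 is positive if $n\in K_b$ and zero otherwise.

The history that draws $I_n$ is computable from $n$ and has positive probability under every policy. Since $K_0$ and $K_1$ are disjoint, every optimal policy guesses $b$ there with probability one, for all large $n\in K_b$.

Suppose some optimal policy were computable. Estimate its probability of guessing $0$ to within $1/3$, and accept $n$ if the estimate exceeds $1/2$. After correcting finitely many inputs, this separates $K_0$ from $K_1$. The contradiction proves (a).

For (b), take $\mathbf v=(1,1)$ and $\mathbf u=(1,0)$. Then

$$W_p(1+t,1)=1+\frac t2+\frac{p-1}{8}t^2-\frac{p-1}{16}t^3+O(t^4),$$

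so $|f'''(0)|=\frac32|f''(0)|\ne0$ for every $p\ne1$. The MOMDP does not depend on $p$. Only the finite set of exceptional $n$ does.

For (c), take $\gamma_0=\gamma$. Given $n$, move the guess to the first step and replace $\mathcal L_b$ by $\mathcal L_{b,n}$. This instance is computable from $n$, and the proof of Lemma 3 applies to it unchanged. Its optimal first actions would again separate $K_0$ from $K_1$. ∎

**Corollary 1.** *Fix $\gamma\in(0,1)$. Let $W$ be homogeneous of degree one and $C^3$ on $\mathbb R^d_{>0}$. Every finite MOMDP has a computable optimal policy for $W$ if and only if $W$ is linear.*

*Proof.* If $W$ is not curved, its Hessian vanishes on the open orthant. It is then affine, and hence linear. A linear objective has a deterministic stationary optimal policy [19]. Otherwise Theorem 1 applies. ∎

As a concrete case, take Nash welfare with two objectives and $\gamma=0.99$. RAVI approaches the optimal value as the horizon grows and the grid shrinks. By Theorem 1(c), no computable rule for choosing these two parameters makes its first action optimal on every instance.

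## 6 Deciding the Optimal Value

One might still hope to compare the optimal value with a given number, or to certify a proposed policy. Both tasks are in polynomial time for linear objectives [15]. Neither is possible for Nash welfare.

**Theorem 2 (Undecidability of the threshold problem).** *Fix $\gamma=1/q$ for an integer $q\ge2$, and let $W=\sqrt{r_1r_2}$. The set of MOMDPs with $V^*>4\gamma/9$ is many-one complete among recursively enumerable sets. It is also undecidable whether a given deterministic stationary policy is optimal.*

The proof is in Appendix B. The environment pays uniform random digits forever, which gives value exactly $4\gamma/9$. The agent may bias one pair of digits, and this helps only when a square test succeeds.

## 7 Recovering Exact Solutions

Corollary 1 needs both smoothness and homogeneity of degree one. If either is dropped, some nonlinear functions can be optimized exactly.

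**Theorem 3 (Exact algorithm).** *Let $\gamma=1/q$ for an integer $q\ge2$. Let $W$ be the egalitarian welfare or a rational polynomial of degree at most two, in any number of objectives. Then $V^*$ is rational. An algorithm computes it together with a deterministic finite-memory optimal policy.*

The proof is in Appendix C. The egalitarian case is a routine use of gap values [2, 3]. In the quadratic case the rescaled gradient of $W$ is unbounded, and we show that only finitely much information about it matters. The degree bound is best possible.

**Theorem 4 (Cubic welfare).** *Parts (a) and (c) of Theorem 1 also hold for $W=r_1r_2r_3$.*

*Proof.* Take $\mathbf u=(1,1,0)$ and $\mathbf v=(0,0,1)$, so that $\Phi=x^2y$. With $A=\Delta_y-\frac12\Delta_x^2$ and $B=\Delta_x\Delta_y$, we have $A\Phi=x^2-y$ and $B\Phi=2x+1$. Hence $|A\Phi|<|B\Phi|$ is a $3$-square test for $x\ge1$. Use it in place of Lemma 1 in the proof of Theorem 1. ∎

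**Remark.** With deterministic transitions, $r_1r_2$ and $\sqrt{r_1r_2}$ have the same optimal trajectories. For $\gamma=1/q$, Theorem 3 therefore solves deterministic two-objective Nash welfare exactly. At these discounts, random transitions are necessary for Theorem 1(b).

## 8 Conclusion and Future Work

For continuing tasks, the approximation guarantee of [16] cannot be improved to exact optimality at any computational cost. The obstruction appears with two objectives and two actions, and it covers every smooth nonlinear welfare function that is homogeneous of degree one.

Our results do not determine the best running time for a given positive error. They also do not classify nonhomogeneous functions such as $\sum_i\ln(1+r_i)$. For cubic welfare we have shown that optimal actions are uncomputable, but have not determined whether the optimal value can be compared with a rational threshold.

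# Appendix

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

Dividing $W$ by $f''(0)$ does not change the test, so assume $f''(0)=1$. Choose $t_0\le1/100$ so that $f$ is $C^3$ with $|f'''|\le2$ on a neighborhood of $[0,2t_0]$. Since $\Phi(x,y)=yf(t)$ with $t=x/y$,

$$\Phi_{yy}=\frac{x^2f''(t)}{y^3},\qquad \Phi_{xxy}=-\frac{f''(t)+tf'''(t)}{y^2},\qquad \Phi_{xyy}=\frac{x\,(2f''(t)+tf'''(t))}{y^3}.$$

Fix $x\ge200$ and $t=x/y\le t_0$. For $(x',y')\in[x,x+2]\times[y,y+2]$ and $t'=x'/y'$, we have

$$x^2\le x'^2\le x^2+4.02x,\qquad 1-0.03t\le (y/y')^3\le1,$$

$$|f''(t')-1|\le2.02t,\qquad |t'f'''(t')|\le2.02t .$$

The derivatives at $(x',y')$ therefore satisfy

$$|y^3\Phi_{yy}-x^2|\le5x+3tx^2,\qquad |y^3\Phi_{xxy}+y|\le5x,\qquad x\le y^3\Phi_{xyy}\le3x .$$

Each finite difference at $(x,y)$ is an average of the corresponding derivative over points of this box. Hence

$$\big|y^3A\Phi-(x^2-y)\big|\le10x+3tx^2,\qquad 20x\le y^3B\Phi\le60x .$$

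Note that $y\ge x^2/2$ implies $tx^2\le2x$.

If $|y-x^2|\le x$, then $y\ge x^2/2$, and so $y^3|A\Phi|\le17x<y^3|B\Phi|$.

Conversely, suppose $|A\Phi|<|B\Phi|$. Then $|y-x^2|\le70x+3tx^2\le0.38x^2$. Thus $y\ge x^2/2$, and the first of these inequalities gives $|y-x^2|\le76x$. ∎

### A.2 Proof of Lemma 2

**The machine.** Fix a deterministic one-tape Turing machine with halting states $0$ and $1$. On the unary input $\circ^n$, it halts in state $b$ exactly when $n\in K_b$. It starts on a blank cell just before the input and never moves left of that cell.

A *cell letter* records a tape symbol and, if the head is present, the machine state. Write $\sqcup$ for a blank and $\triangleright$ for the initial head cell. Add two *wall* letters, $\vdash$ and $\#$. Number all letters within $\{1,\dots,\kappa-1\}$, with $\kappa$ odd and $\vdash$ numbered $1$.

A *row* of length $L$ is a wall followed by $L-1$ cells. A local rule $\rho$ gives the next content of a position from its present content and that of its two neighbors. Under $\rho$, a wall becomes $\#$, and a head that steps onto a wall disappears. Extend $\rho$ arbitrarily to the remaining triples of digits.

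Concatenate the successive rows, starting from $\vdash\triangleright\circ^n\sqcup\cdots\sqcup$. The result $w_0w_1\cdots$ has $w_L=\#$ and

$$w_j=\rho(w_{j-L-1},w_{j-L},w_{j-L+1})\qquad(j>L).\tag{2}$$

Since $L\ge2$, the letters $w_0,\dots,w_L$ and (2) determine the sequence. If it contains state $b$, then $n\in K_b$. The converse holds for all large $L$.

**The languages.** A word of $\mathcal L_b$ is a concatenation $\mathsf y\mathsf x$. The letters of $\mathsf y$ have the form $(0,j)$, and those of $\mathsf x$ have the form $(i,0)$. We write each part as a string of digits and impose three conditions.

- **(L1)** $\mathsf x$ has the form $1\,0^*\,\kappa\,0^*\,(\kappa^2)\,0^*\,w$, where $w\in1\,\{0,2,3,\dots,\kappa-1\}^*$.
- **(L2)** $\mathsf y$ has exactly three odd digits. Every digit after the third odd one has the form $2(\alpha+\kappa\alpha'+\kappa^2\alpha'')$ with $0\le\alpha,\alpha',\alpha''<\kappa$. The sequences of values $\alpha$, $\alpha'$ and $\alpha''$ are the first, second and third *tracks*.
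- **(L3)** The first track has a prefix $0^*\vdash\triangleright\circ^*\sqcup^*\#\,w'$, where the last letter of $w'$ carries state $b$. The second track has $\vdash$ beneath the last letter of $\triangleright\circ^*$. The third track has $\vdash$ beneath the displayed $\#$. Each letter of $w'$ equals $\rho$ of the three third-track letters centered beneath it.

These conditions are regular and do not depend on $\beta$.

For a word in $\mathcal L_{b,n}$, let $h=|\mathsf x|$. Let $N<L<e$ be the distances from the first digit of $\mathsf x$ to the digit $\kappa$, to the digit $\kappa^2$, and to the start of $w$. Define

$$P(z)=1+\kappa z^N+\kappa^2z^L,\qquad w(z)=\sum_j w_jz^j,\qquad \xi(z)=P(z)+z^ew(z),$$

with $w_j=0$ outside $w$. Then $x=\beta^h\xi(1/\beta)$ and

$$\xi^2=P^2+2z^ePw+z^{2e}w^2 .\tag{3}$$

The coefficients of $P^2$ and of $2Pw$ are at most $D$. The coefficient of $z^j$ in $w^2$ is at most $D(j+1)$. As $\beta\ge32D$, we have $\beta^h\le x\le2\beta^h$ and $w(1/\beta)\le2$.

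**Part (a).** The prefix $I_n$ lies inside $\mathsf y$, so $y\ge\beta^{h+n+2}$. Both claims follow.

**Part (b).** Let $n\in K_b$ and put $N=n+1$. Choose $L$ large enough for the halting run, and let $w$ consist of its rows through the halting row. Choose $e>|w|+2L+1$ and $h=2e-1$. These choices determine $\mathsf x$, after padding with zeros to length $h$.

The polynomial $P^2+2z^ePw$ has degree below $h$, and its two summands have disjoint supports. Let $\mathsf y$ list its coefficients of $z^0,\dots,z^{h-1}$. This word begins with $I_n$. Its odd digits have indices $0$, $2N$ and $2L$. At any later index $e+j$, its tracks are $w_j$, $w_{j-N}$ and $w_{j-L}$. So (L1)–(L3) hold, the last by (2). By (3),

$$0\le x^2-y=\beta^{2h-2e}\,w(1/\beta)^2\le4\beta^{h-1}\le x .$$

**Part (c).** Take a word in $\mathcal L_{b,n}$ with $|y-x^2|\le Cx$. For each integer $k$, let $s_k$ be the coefficient of $z^k$ in $\xi^2$. Let $y_k$ be the digit of $y$ at position $2h-k$, taken to be zero outside $\mathsf y$. All digits of $\mathsf y$ have index $k<h$, and

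$$y-x^2=\sum_k(y_k-s_k)\beta^{2h-k}.$$

We claim that $y_k=s_k$ for all $k\le\min(2e,h-1)$. Otherwise let $k$ be the least index at which they differ. Since $k\le2e$, the coefficient bounds give $|y_{k+i}-s_{k+i}|\le D(i+3)\le4Di$ for $i\ge1$. Therefore

$$|y-x^2|\ge\beta^{2h-k}\Big(1-4D\sum_{i\ge1}i\beta^{-i}\Big)\ge\frac{\beta^{h+1}}2\ge\frac{\beta x}4>Cx,$$

a contradiction.

Modulo $2$ we have $\xi(z)^2\equiv\xi(z^2)$. So for $k\le2e$, the coefficient $s_k$ is odd exactly when $k\in\{0,2N,2L,2e\}$. If $2e\le h-1$, the claim would give $\mathsf y$ four odd digits, contrary to (L2). Thus $h\le2e$, and $y_k=s_k$ for every $k<h$.

The first two nonzero coefficients of $\xi^2$ have indices $0$ and $N$, so the prefix $I_n$ forces $N=n+1$. The third odd digit of $\mathsf y$ has index $2L$. For $2L<k<h$, only the middle term of (3) contributes. With $j=k-e$, this gives

$$y_k=2(w_j+\kappa w_{j-N}+\kappa^2w_{j-L}).$$

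The three tracks are therefore $w_j$, $w_{j-N}$ and $w_{j-L}$.

By (L1), the letter $\vdash$ occurs in $w$ only as $w_0$. Condition (L3) now says that $w$ begins with the initial row of length $L$ on input $\circ^{N-1}=\circ^n$, followed by $\#$. It also says that (2) holds up to and including a letter carrying state $b$. Hence $n\in K_b$. ∎

### A.3 Proof of Lemma 3

Suppose the process stops after a word $\omega$ of length $\ell$ and the final pair is $(i,j)$. Round $s$ is paid with discount $\gamma^2\beta^{-(s-1)}$. The return is therefore

$$\lambda\big((x+i)\mathbf u+(y+j)\mathbf v\big),\qquad \lambda=\gamma^2\beta^{-\ell}/(2D),$$

where $x=x(\omega)$ and $y=y(\omega)$. If $W$ has degree $\nu$, the better of the two lotteries has expected welfare

$$\lambda^\nu\big(\mu\Phi+\theta\,|A\Phi+\zeta B\Phi|\big)(x,y).$$

By (1), a uniform $\zeta\in\{-1,1\}$ improves on $\zeta=0$ by exactly $\lambda^\nu\theta\,(|B\Phi|-|A\Phi|)_+$.

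The distribution of the final word does not depend on the policy, and every extension of $I_n$ has positive probability. The lottery can be chosen separately for each $\omega$ and $\zeta$. Let $U_n$ be the optimal conditional value when $\zeta$ is always zero, and let $c_\omega$ be $\lambda^\nu\theta$ times the conditional probability of $\omega$. Summing over $\omega$ gives the formula. The sums converge because welfare is bounded on the set of returns. ∎

## B Details on the Threshold Problem

We prove Theorem 2. Nash welfare is continuous and monotone. So $V^*>4\gamma/9$ exactly when some deterministic policy exceeds $4\gamma/9$ over some finite horizon, which is a recursively enumerable condition. It remains to reduce $K_0$ to it.

**A square test from one lottery.** Let $\phi(x)=\int_0^1\sqrt{x+u}\,du$ and $\bar\Phi(x,y)=\phi(x)\phi(y)$. For $k\ge0$,

$$\Delta^k\phi(x)=c_k\,\mathbb E\big[(x+S_{k+1})^{1/2-k}\big],\qquad c_k=\prod_{i=0}^{k-1}(\tfrac12-i)\ne0,$$

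where $S_{k+1}$ is a sum of $k+1$ independent uniform variables on $[0,1]$. Hence $\Delta^k\phi/\phi=c_kx^{-k}(1+c_k'/x+O(x^{-2}))$ for a rational $c'_k$. For $k\ge1$, the rational operator

$$E_k=\Delta^k/c_k-c_k'\,\Delta^{k+1}/c_{k+1}$$

has no constant term and satisfies $E_k\phi/\phi=x^{-k}(1+O(x^{-2}))$.

Let $J$ be a positive integer. With superscripts indicating the variable, put

$$A=J\,E_6^x-E_4^x+2E_2^xE_1^y-E_2^y,\qquad \delta=|x^{-2}-y^{-1}|=\frac{|y-x^2|}{x^2y}.$$

For $y\ge x\ge1$,

$$A\bar\Phi/\bar\Phi=Jx^{-6}\big(1+O(x^{-2})\big)-\delta^2+O\big(x^{-2}(x^{-2}+y^{-1})^2\big),$$

with absolute implied constants. Since $x^{-2}+y^{-1}\le2x^{-2}+\delta$, the last error is at most $c(x^{-6}+\delta^2x^{-2})$ for an absolute $c$. Fix $J\ge2c+18$. Then there is an $x_0$ such that, for $y\ge x\ge x_0$,

$$9x^{-6}-2\delta^2\le A\bar\Phi/\bar\Phi\le2Jx^{-6}-\delta^2/2 .$$

Take $x_0\ge4\sqrt J$. If $|y-x^2|\le x$, then $\delta\le2x^{-3}$, and so $A\bar\Phi>0$. If $A\bar\Phi>0$, then $\delta<2\sqrt J\,x^{-3}\le x^{-2}/2$. This gives $y\le2x^2$, and then $|y-x^2|\le4\sqrt J\,x$. Thus $A\bar\Phi>0$ is a $C$-square test on $y\ge x\ge x_0$, with $C=4\sqrt J$.

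**The instance for input $n$.** Choose $m\ge2$ such that $\beta=q^m\ge\max(32D,5C,x_0)$. Rounds have $m$ steps. In the first step of a round, a pair $(i,j)\in\{0,\dots,\beta-1\}^2$ is drawn. The second step pays $(i,j)/\beta$.

The default action draws the pair uniformly. When the word drawn so far lies in $\mathcal L_{0,n}$, the agent may instead draw from the uniform distribution plus $\theta A$. It may do this at most once. The measure $A$ has mass zero and is supported on $\{0,\dots,7\}^2$, so a small rational $\theta>0$ makes this a probability distribution. The MOMDP is finite and computable from $n$.

The default policy is deterministic and stationary. Its return is uniform on $[0,\gamma]^2$, so its value is $\gamma(2/3)^2=4\gamma/9$.

After a word $\omega$ of length $\ell$ and a further pair $(i,j)$, default play gives the return

$$\gamma\beta^{-\ell-1}\big(x(\omega)+i+U,\ y(\omega)+j+U'\big),$$

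where $U,U'$ are independent and uniform on $[0,1]$. Deviating at $\omega$ therefore changes the conditional expected welfare by $\theta\gamma\beta^{-\ell-1}A\bar\Phi(x(\omega),y(\omega))$. For any policy $\pi$, bounded convergence gives

$$V^\pi-\frac{4\gamma}9=\theta\gamma\sum_{\omega\in\mathcal L_{0,n}}Pr^\pi[\text{deviation at }\omega]\;\beta^{-|\omega|-1}A\bar\Phi\big(x(\omega),y(\omega)\big).$$

Every word has positive probability under default play. So $V^*>4\gamma/9$ exactly when some word in $\mathcal L_{0,n}$ has $A\bar\Phi>0$. By Lemma 2, this happens exactly when $n\in K_0$. The default policy is optimal exactly when $n\notin K_0$. ∎

## C Details on the Exact Algorithm

We prove Theorem 3. Number the steps from $0$, write $\mathbf r_t$ for the reward at step $t$, and let $\mathbf R_t=\sum_{k<t}\gamma^k\mathbf r_k$.

We use the classical fact that a finite discounted scalar MDP has a deterministic stationary policy that is optimal from every state. For rational data, this policy and its rational value are computable [19]. We reduce both cases to such an MDP.

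### C.1 Clipped linear forms

Suppose $\mathbf z_{t+1}=q(\mathbf z_t+\mathbf h_t)$, where $\mathbf z_0$ is rational and $\mathbf h_t$ ranges over a finite set of rational vectors. Let $\ell$ be a rational linear form, and let $M\ge2\max|\ell(\mathbf h_t)|$ be rational.

The numbers $\ell(\mathbf z_t)$ have a common denominator, so their values clipped to $[-M,M]$ form a finite set. If $\ell(\mathbf z_t)\ge M$, then $\ell(\mathbf z_{t+1})\ge qM/2\ge M$. The same holds with signs reversed. A finite automaton reading the $\mathbf h_t$ can therefore maintain the clipped value.

### C.2 Egalitarian welfare

Put $\mathbf z_t=q^t\mathbf R_t$, so that $\mathbf h_t=\mathbf r_t$. Then

$$W(\mathbf R_{t+1})-W(\mathbf R_t)=\gamma^t\min_i\Big(r_{t,i}+\max_j(z_{t,i}-z_{t,j})\Big).$$

Rewards lie in $[0,1]$, so the minimum is unchanged if each $z_{t,i}-z_{t,j}$ is clipped to $[-2,2]$. Adding these clipped values to the state gives an equivalent finite scalar MDP with discount $\gamma$.

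### C.3 Quadratic welfare

Let $H$ be the Hessian of $W$, and put $Q(\mathbf r)=\frac12\mathbf r^\top H\mathbf r$ and $\mathbf z_t=q^t\nabla W(\mathbf R_t)$. Then

$$\mathbf z_{t+1}=q(\mathbf z_t+H\mathbf r_t),\qquad W(\mathbf R_{t+1})-W(\mathbf R_t)=\gamma^{2t}\big(\langle\mathbf z_t,\mathbf r_t\rangle+Q(\mathbf r_t)\big).$$

Let $\mathcal M_{s,a}$ be the set of expected returns obtained by playing $a$ in $s$ and then following a deterministic stationary policy. It is finite, rational and computable. Let $\mathcal M_s=\bigcup_a\mathcal M_{s,a}$, and define

$$U(s,\mathbf z)=\max_{\mathbf m\in\mathcal M_s}\langle\mathbf z,\mathbf m\rangle,\qquad \delta_s(\mathbf m,\mathbf z)=\max_{\mathbf m'\in\mathcal M_s}\langle\mathbf z,\mathbf m'-\mathbf m\rangle .$$

Thus $U$ is the optimal value for the linear weights $\mathbf z$. With $\mathbf r=\mathbf R(s,a)$, set

$$g(s,a,\mathbf z)=U(s,\mathbf z)-\langle\mathbf z,\mathbf r\rangle-\gamma\,\mathbb E_{s'}U(s',\mathbf z)=\min_{\mathbf m\in\mathcal M_{s,a}}\delta_s(\mathbf m,\mathbf z),$$

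$$\psi(s,a,\mathbf z)=Q(\mathbf r)+\gamma\,\mathbb E_{s'}\big[U(s',\mathbf z+H\mathbf r)-U(s',\mathbf z)\big].$$

The gap $g$ is nonnegative and vanishes for some action. Moreover,

$$U(s',\mathbf z+H\mathbf r)-U(s',\mathbf z)=\max_{\mathbf m\in\mathcal M_{s'}}\big(\langle H\mathbf r,\mathbf m\rangle-\delta_{s'}(\mathbf m,\mathbf z)\big).\tag{4}$$

Each $\delta_{s'}$ in (4) is nonnegative and one of them is zero. Hence $|\psi|\le\Psi$ for a computable rational $\Psi$.

Since $\|\mathbf z_t\|=O(q^t)$, the potential $\gamma^{2t}U(s_t,\mathbf z_t)$ tends to zero geometrically. Add its increments to those of $W$, and use $U(s,q\mathbf z)=qU(s,\mathbf z)$. For every policy, this gives

$$V^\pi=W(\mathbf 0)+U(s_0,\mathbf z_0)+\mathbb E_\pi\sum_{t\ge0}\gamma^{2t}(\psi-g)(s_t,a_t,\mathbf z_t).\tag{5}$$

Choose a rational $\Gamma>2\Psi/(1-\gamma^2)$, and replace $g$ by $\min(g,\Gamma)$ in (5). This cannot decrease the value of any policy.

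Now take $M\ge\Gamma$ with $M\ge4|\langle H\mathbf r,\mathbf m\rangle|$ for all rewards $\mathbf r$ and all $\mathbf m\in\bigcup_s\mathcal M_s$. Capping every $\delta_s$ at $M$ changes neither (4) nor $\min(g,\Gamma)$. The capped values are determined by the forms $\langle\mathbf z,\mathbf m'-\mathbf m\rangle$ clipped to $[-M,M]$. By Section C.1, the modified problem is a finite rational MDP with discount $\gamma^2$.

Compute an optimal policy of this MDP. Some action always has $g=0$, so all its optimal state values lie within $\pm\Psi/(1-\gamma^2)$. An action with $g\ge\Gamma$ has value at most

$$\frac{\Psi}{1-\gamma^2}-\Gamma<-\frac{\Psi}{1-\gamma^2},$$

so the policy never uses one. Its modified and original values therefore agree. Since the modification decreased no policy's value, this policy is optimal for $W$, and (5) gives $V^*$ as a rational number. ∎
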